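# Zeros Determine the Optimality of Pulse Inputs in a Class of Non-linear Glucose Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimisation of peak plasma glucose subject to a lower bound. In the models studied, insulin passes through a chain of at least three compartments and enters the glucose equation affinely, and glucose may be coupled to any number of further non-linear states. The system starts at a steady state, the final insulin depot is bounded, and the horizon is one over which insulin lowers glucose.

Without further states, finitely many boluses attain the least peak for every disturbance, and interlacing extrema certify the best input with a given number of pulses. Both properties fail as soon as the linearised model has a zero. There is then an open set of small disturbances and tight lower bounds for which every optimal input contains a continuous infusion. On this set the best $N$ boluses miss the least peak by an amount of exact order $N^{-\rho}$, where $\rho$ is the relative degree. Among models of the class with a controllable and observable linearisation, this characterises those in which pulses are always optimal.

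## 1. Introduction

A person with type 1 diabetes needs enough insulin to limit the rise of glucose after a meal, but not so much that hypoglycaemia follows. Insulin acts slowly and cannot be withdrawn, so there is a least achievable peak. This peak is a benchmark for every dosing rule and every artificial pancreas.

Townsend, Seron and Goodwin (2017) studied this limitation in the Bergman minimal model. Their multiple-pulse theorem states that an input of $N$ pulses is best among such inputs if its response has $2N+1$ interlaced global extrema. They also stated, without proof, that on a bounded interval the peak stops improving beyond some number of pulses. They expected similar results for richer models, and named those which include exercise or free fatty acids (Roy and Parker, 2006, 2007).

Later work treats the duration of a pulse (Townsend and Seron, 2018) and a constrained dose in the Bergman and Magdelaine models (Townsend, Seron and Magdelaine, 2022). Related limitations for positive systems are given by Goodwin et al. (2015, 2018). The Bergman and Magdelaine models are single chains of compartments, whereas more detailed models, such as that of Hovorka et al. (2004), are not.

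We determine how far the pulse theory extends within the class

$$
\begin{aligned}
\dot z_1&=-d_1z_1+u, &\dot z_i&=-d_iz_i+z_{i-1}\quad(2\le i\le n),\\
\dot g&=w-\beta(g)x-F(g,\theta), &\dot\theta&=\Theta(g,x,\theta),
\end{aligned}\tag{1}
$$

where:

- $u$ is the insulin delivery, $z_1,\dots,z_n$ are insulin compartments with $n\ge3$ and $d_i>0$, and $x=z_n$ is the insulin effectiveness;
- $g$ is the plasma glucose and $w$ is the glucose supply;
- $\theta\in\mathbb R^m$, $m\ge0$, collects any *side states*, such as tissue glucose, further insulin actions or fatty acids.

The relative degree is $\rho=n+1$. Up to scaling, the Bergman model has $n=3$, $m=0$, $\beta(g)=g$ and $F=Gg$. Under the assumptions of Section 3 we prove the following.

1. If $m=0$, a finite sum of boluses is optimal among all inputs whenever the lower bound can be met. The interlacing criterion is valid for every $N$.
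2. If the linearisation has a zero, then for an open set of disturbances and lower bounds near the steady state, every optimal input holds glucose constant by infusion over an interval. If $\rho=4$, it also contains infinitely many boluses. The loss from using only $N$ boluses has exact order $N^{-\rho}$.
3. If the linearisation has a zero, the interlacing criterion is false for every $N\ge\rho/2+1$. With the Bergman insulin kinetics it therefore fails at three pulses.

The last two statements hold wherever the zero lies and however weak the coupling that produces it.

Several ideas we use are classical. Schoenberg (1951) showed that the transform of a totally positive convolution kernel has no zeros, and Grussler and Sepulchre (2022) study finite-order variation diminution in linear systems. Alternation criteria for non-linear families appear in Rice (1960). Lemma 6 is a non-linear form of the Markov–Krein principal representations (Karlin and Studden, 1966). Lemma 8 uses the local energy method of free boundary theory (Antontsev, Díaz and Shmarev, 2002). Accumulating contacts with a high-order state constraint were found by Robbins (1980) for an integral cost, and by Wang et al. (2024) for minimum time. In our problem there is no running cost, and the zero creates the boundary arc.

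## 2. Outline and Notation

Section 3 fixes the problem and derives the inverse and adjoint of the linearised system. Section 4 describes optimal inputs with and without zeros. Section 5 treats a fixed number of pulses and ends with the characterisation, Theorem 13. Section 6 applies the results to particular models.

| Symbol | Meaning |
|---|---|
| $\xi=(z,g,\theta)$ | the state, taken right-continuous |
| $\bar u,\bar w,g_0$ | the steady input, supply and glucose |
| $\lambda,\gamma(u),\gamma^*$ | the lower bound, the peak under $u$ and the least peak |
| $L(D)$ | $\prod_i(D+d_i)$ with $D=d/dt$, so that $L(D)x=u$ |
| $\delta\xi,\delta g,\delta u$ | the variables of (1) linearised along a response |
| $K$ | a positive constant which may change between lines |

## 3. Preliminaries, Assumptions and Constraints

### Assumptions

The functions $\beta,F,\Theta$ are smooth on an open domain on which $\beta>0$. Before time $0$ the system is at a steady state with $\bar u,\bar w,g_0>0$. We fix a horizon $T$ and a number $Z>\bar u/d_1$. The lower bound always satisfies $\lambda<g_0$.

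An *input* is a non-negative measure $u$ on $[0,T]$ for which $z_1(T)\le Z$. Its atoms are *boluses*. Basal delivery may be suspended. The bound $Z$ prevents an arbitrarily large dose from being placed at the end of the horizon. It is an upper bound on $\int e^{-d_1(T-s)}du(s)$, so the inputs form a convex, weak* compact set.

A *disturbance* is a bounded measurable $w$ for which the responses to all inputs stay in a compact subset of the domain. The map $u\mapsto g\in C[0,T]$ is then weak* continuous. It is also continuously differentiable in the variation norm, with derivative
$$\delta g(t)=\int_{[0,t]}k(t,s)\,d\delta u(s).$$

We assume throughout that insulin lowers glucose.

**(A)** All $w$ uniformly close to $\bar w$ are disturbances, with a common compact set, and along their responses $k(t,s)<0$ for $s<t$.

Every model (1) satisfies (A) for small $T$, since then $k(t,s)=-\beta(g_0)(1+O(T))(t-s)^n/n!$. If $m=0$, then $k(t,s)<0$ for every disturbance and horizon.

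**Definition 1 (Optimal Input).** An input is *feasible* if $g\ge\lambda$ on $[0,T]$. It is *optimal* if it minimises $\gamma(u)=\max g$ among feasible inputs.

By compactness, an optimal input exists whenever a feasible one does.

**Definition 2 (Pulse Input).** An *$N$-pulse input* is a constant basal rate, possibly zero, plus at most $N$ boluses. A *pulse input* is an $N$-pulse input for some $N$.

We say the model *has a zero* if the transfer function from $\delta u$ to $\delta g$ at the steady state, in lowest terms, has a non-constant numerator. Equivalently, it has more than $\rho$ poles. This holds if $m\ge1$ and the linearisation is controllable and observable.

### System Properties

For $w\in C^{\rho-1}$, repeated differentiation of (1) gives
$$g^{(\rho-1)}=\alpha_1-\beta z_1,\qquad g^{(\rho)}=\alpha\,dt-\beta u.\tag{2}$$
Here $\alpha_1$ and $\alpha$ are smooth functions of $\xi$ and the derivatives of $w$, and $\alpha_1$ does not involve $z_1$. As $n\ge3$, the function $\alpha$ is affine in $z_1$.

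Lemma 3 recovers a variation of the input from the variation of glucose.

**Lemma 3 (Inversion).** *Let $w\in C^{\rho-1}$. Along any response there is $\vartheta\in\mathbb R^m$ such that $(\delta g,\dots,\delta g^{(\rho-1)},\vartheta)$ are linear coordinates for $\delta\xi$. Only $\delta z_1$ depends on $\delta g^{(\rho-1)}$. The linearised system is equivalent to*
$$\dot\vartheta=M\vartheta+Y\delta g,\qquad
\delta u=-\frac{\delta g^{(\rho)}}\beta+\Big(\sum_{j<\rho}a_j\delta g^{(j)}+a\vartheta\Big)dt+b\,\delta g\,u.\tag{3}$$
*All coefficients, including those of the change of coordinates, are smooth functions of $\xi$ and $w,\dots,w^{(\rho-2)}$.*

**Proof.** Put $h=\beta'x+F_g$, $q=\Theta_x/\beta$ and $\vartheta=\delta\theta+q\,\delta g$. The linearised equations are
$$\delta\dot g=-h\delta g-\beta\delta x-F_\theta\delta\theta,\qquad \delta\dot\theta=\Theta_g\delta g+\Theta_x\delta x+\Theta_\theta\delta\theta.$$
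They give the first equation of (3), with $M=\Theta_\theta-qF_\theta$ and $Y=\Theta_g-qh+\dot q-Mq$. They also give
$$\delta x=-\big(\delta\dot g+(h-F_\theta q)\delta g+F_\theta\vartheta\big)/\beta .$$
Applying the factors of $L(D)$ in turn yields $\delta z_{n-1},\dots,\delta z_1,\delta u$. The measure $u$ enters only through $x^{(n)}$, which occurs linearly. It occurs only in the coefficient of $\delta g$, because $\beta$ and $F_\theta$ do not depend on $x$. ∎

Let $\Phi$ be the transition matrix of $M$, and put $R(t,s)=a(t)\Phi(t,s)Y(s)$. For zero initial data, $a\vartheta=\int_0^tR(t,s)\delta g(s)ds$. At the steady state $R(t,s)=\bar R(t-s)$ with $\bar R$ analytic. By (3), the reciprocal of the transfer function is a polynomial plus the Laplace transform of $\bar R$. Hence *the model has a zero if and only if $\bar R\not\equiv0$.*

We also need the adjoint. Let $\mathcal A$ be the Jacobian of (1) along a response, and let $e_g$ be the row which selects $g$. Given a signed measure $\nu$ and a row $P(T)$, solve $-dP=P\mathcal A\,dt+e_g\,d\nu$. Let $\varphi$ be the $z_1$-component of $P$. Then
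$$P(s)\delta\xi(s)+\int_{(s,T]}\varphi\,d\delta u=P(T)\delta\xi(T)+\int_{(s,T]}\delta g\,d\nu,\tag{4}$$
and the same identity holds from $s=0-$. The equations for the $z$-components of $P$ give
$$L(-D)\varphi=-\beta P_g+P_\theta\Theta_x.\tag{5}$$
One more differentiation gives
$$(-1)^\rho\varphi^{(\rho)}=-\beta\nu-\omega_0\,dt,\tag{6}$$
where $\omega_0$ is a linear form in $P$ whose coefficients are smooth functions of $(g,\theta,x,\dot x,w)$.

**Lemma 4 (Multipliers).** *Let $u$ be optimal. There are $c\ge0$ and measures $\nu_+,\nu_-\ge0$, not both zero, carried by $\{g=\gamma^*\}$ and $\{g=\lambda\}$ respectively, with the following property. For $\nu=\nu_+-\nu_-$ and $P(T)\delta\xi=c\,\delta z_1$,*
$$\varphi\ge0,\qquad \varphi u=0,\qquad c\,(Z-z_1(T))=0.$$

**Proof.** No input $v$ gives a variation $\delta u=v-u$ with $\delta g<0$ on $\{g=\gamma^*\}$ and $\delta g>0$ on $\{g=\lambda\}$. Otherwise a small step towards $v$ would improve on $u$. By Hahn–Banach separation there are $\nu_\pm$ such that $u$ minimises $\int\psi\,dv$ over inputs, where $\psi(s)=\int_s^Tk(t,s)d\nu(t)$.

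Take $c=-\min_s e^{d_1(T-s)}\psi(s)$, which is non-negative as $\psi(T)=0$. Then $\varphi=\psi+ce^{-d_1(T-s)}\ge0$. Minimality of $u$ gives $\int\varphi\,du+c(Z-z_1(T))=0$, and both terms are non-negative. ∎

The next lemma counts sign changes in a model without side states.

**Lemma 5 (Sign Changes).** *Let $m=0$, and apply $u$ and $v$ on $[s_0,s_1]$ from the same state. Suppose the difference of the glucose responses takes $j\ge1$ non-zero values of alternating sign. Then $v-u$ has non-zero masses of alternating sign on $j$ successive disjoint intervals. If the final states also agree, there are $j+\rho$ such intervals.*

**Proof.** Write $\Delta$ for differences. We have $\Delta\dot g+\tilde h\Delta g=-\tilde\beta\Delta x$, with $\tilde h$ bounded and $\tilde\beta>0$. The function $e^{\int\tilde h}\Delta g$ starts at zero, so it has $j$ successive increments of alternating sign. If it also ends at zero, it has $j+1$. Thus $\Delta x$ takes $j$, respectively $j+1$, values of alternating sign. Repeat the argument for each of the $n$ insulin compartments. ∎

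## 4. Optimal Inputs

We begin with $m=0$. Lemma 6 replaces part of an input by a few boluses, moving glucose in a chosen direction and leaving the later response unchanged.

**Lemma 6 (Envelopes).** *Let $m=0$, and let $u$ be the part of an input applied on $I=[s_0,s_1]$. There are sums $v^+$ and $v^-$ of at most $\rho/2+1$ boluses in $I$ which give the same final state as $u$ and satisfy $g(v^-)\le g(u)\le g(v^+)$ on $I$.*

**Proof.** The non-negative measures on $I$ which give the same final state as $u$ form a weak* compact set, since $z_1(s_1)$ bounds their mass. Let $v$ maximise $\int_Ig\,dt$ over this set.

We apply the Lagrange multiplier rule for finitely many $C^1$ equality constraints on a convex set. It gives a non-trivial linear combination of the objective and the constraints whose derivative at $v$ is non-negative in every direction $v'-v$ with $v'\ge0$. By (4), this is an adjoint on $I$ with $\nu=\kappa\,dt$, $(\kappa,P(s_1))\ne0$, $\varphi\ge0$ and $\varphi v=0$. By (5),
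$$(-D+h)\,\beta^{-1}L(-D)\varphi=-\kappa.$$

Count interior zeros of $\varphi$ twice and end-point zeros once. By Rolle's theorem, each of the $\rho$ first-order factors removes at most one zero. A count exceeding $\rho$ would give $\kappa=0$, and then successively $P_g\equiv0,\ P_{z_n}\equiv0,\dots,\varphi\equiv0$. This is excluded. So the atoms of $v$, counted in the same way, number at most $\rho$, and $v$ has no other mass.

Suppose $g(v)-g(u)$ took both signs. By Lemma 5, $v-u$ would alternate on $\rho+2$ intervals. Each interval of positive mass contains an atom of $v$ and accounts for at most two sign changes, or at most one if that atom is an end-point of $I$. This allows only $\rho$ sign changes, whereas there are $\rho+1$.

Hence the difference has one sign, and it is non-negative by the choice of $v$. Take $v^+=v$. Minimising the integral gives $v^-$. ∎

**Theorem 7 (Finitely Many Boluses).** *Let $m=0$. For every disturbance and every $\lambda$ for which a feasible input exists, some finite sum of boluses is optimal.*

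**Proof.** Let $u$ be optimal, so that $\gamma^*\ge g_0>\lambda$. The glucose responses to all inputs share a Lipschitz constant. Divide $[0,T]$ into finitely many intervals on each of which every response varies by at most $(\gamma^*-\lambda)/2$, and split $u$ accordingly.

On an interval which starts with $g\le(\lambda+\gamma^*)/2$, replace $u$ by $v^+$. On the others use $v^-$. The state at the end of each interval is unchanged, and the new response lies in $[\lambda,\gamma^*]$. ∎

We now turn to models with a zero. We use the following interpolation inequality. If the measure $y^{(\rho)}$ is at most $K_0\,dt$, or at least $-K_0\,dt$, on $[t-l,t+l]$, then
$$|y^{(j)}(t)|\le K\Big(l^{\rho-j}+l^{-j-1}\int_{t-l}^{t+l}|y|\Big),\qquad j<\rho.\tag{7}$$
To see this, scale to $l=1$. Testing against a cut-off function bounds the total variation of $y^{(\rho)}$ on the middle half. There $y$ is a $\rho$-fold integral of this measure plus a polynomial of degree less than $\rho$, and the polynomial is controlled by its $L^1$ norm.

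Lemma 8 shows that a small solution of the optimality conditions vanishes exactly.

**Lemma 8 (Vanishing).** *Let $\sigma=\pm1$, and let $e,\varphi\ge0$ satisfy, on a bounded interval $I$,*
$$\sigma e^{(\rho)}=\alpha\,dt-\beta u,\qquad \sigma(-1)^\rho\varphi^{(\rho)}=\beta\mu-\omega\,dt,\qquad \varphi u=e\mu=0,\tag{8}$$
*where $\beta u,\beta\mu\ge0$ and $\alpha,\omega\in[1/K_0,K_0]$. Let $J$ be a compact interval in the interior of $I$. If $\int_I(e+\varphi)$ is smaller than a positive constant depending only on $\rho,K_0,I,J$, then $e=\varphi=0$ on $J$.*

**Proof.** Put $W=\sigma\sum_{j<\rho}(-1)^je^{(\rho-1-j)}\varphi^{(j)}$. By (8),
$$dW=(\alpha\varphi+\omega e)\,dt.\tag{9}$$
Let $E(r)$ be the integral of $e+\varphi$ over $I$ shortened by $r$ at each end. Set $l=\eta E(r)^{1/(\rho+1)}$, where $\eta$ is a small constant.

Suppose $E(r)-E(r+2l)\le l^{\rho+1}$. Then (7) gives $|W|\le Kl^{\rho+1}$ at the two points at distance $r+l$ from the ends of $I$. By (9), $E(r+2l)\le Kl^{\rho+1}\le E(r)/2$ if $\eta$ is small enough.

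So, whether or not the supposition holds, $E(r+2l)\le(1-\eta^{\rho+1})E(r)$. Iterate from $r=0$. The steps are bounded by a geometric series with sum $KE(0)^{1/(\rho+1)}$, and $E$ vanishes at their limit. ∎

Let $\mathcal W$ be the set of $w\in C^{\rho-1}[0,T]$ with $w(t)-\bar w=O(t^{\rho-1})$ as $t\to0$, with the $C^{\rho-1}$ topology.

**Theorem 9 (Infusion).** *Suppose the model has a zero. Choose $t_0\in(0,T)$ and $J=[t',t'']$, with $0<t'<t''<t_0$, such that $\bar R$ does not vanish on $[t_0-t'',t_0]$. There is a non-empty open set $\mathcal U\subset\mathcal W\times(0,g_0)$ such that, for $(w,\lambda)\in\mathcal U$, feasible inputs exist and every optimal input $u$ has the following properties.*

1. *On $J$, $u$ has a positive continuous density and $g$ is constant. The constant is $\lambda$ if $\bar R(t_0)<0$ and $\gamma^*$ if $\bar R(t_0)>0$.*
2. *$u$ vanishes on some interval.*
3. *If $\rho=4$, then $u$ contains infinitely many boluses.*

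*In particular no pulse input is optimal. The set $\mathcal U$ may be taken with $\sup|w-\bar w|$ and $g_0-\lambda$ arbitrarily small.*

The disturbances are those which are slightly too fast to be cancelled exactly near $t_0$. The function $\varphi$ then concentrates at $t_0$, and the side states spread the multiplier $\nu$ over earlier times.

**Proof.** Choose $t''<t_2<t_1<t_0$ such that $\bar R$ does not vanish on $[t_0-t_1,t_0]$. Put $\sigma=-\operatorname{sign}\bar R(t_0)$ and $\varepsilon=\gamma^*-\lambda$. Let $e=g-\lambda$ if $\sigma=1$, and $e=\gamma^*-g$ if $\sigma=-1$.

*Part 1. The open set.* For a smooth rate $v$ of either sign, let $w[v]$ be the supply for which $v$ gives $g\equiv g_0$. It is found by computing $x$ from $v$, solving $\dot\theta=\Theta(g_0,x,\theta)$ and setting $w=\beta x+F$. Conversely, $g$ and $w$ determine the input on $[0,T)$.

Take a smooth $u^0$ with $0\le u^0\le\bar u$ which vanishes exactly at $t_0$ and equals $\bar u$ outside a short subinterval of $(t_1,T)$. Put $w^0=w[u^0]$, and mark quantities along this response by a superscript $0$. As the subinterval shrinks, the state, $w^0$ and its first $\rho-2$ derivatives tend uniformly to their steady values. We may therefore fix $u^0$ so that (A) applies near $w^0$ and, for some $r>0$,
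$$\sigma R^0(t_0,s)\le-2r\quad\text{on }[0,t_1].$$

Let $\mathcal O$ be the open set of pairs $(w,\lambda)$, with $w\in\mathcal W$ near $w^0$, for which the zero input gives $g>\lambda$. On $\mathcal O$ the value $\gamma^*$ is continuous. Lower semicontinuity follows from compactness. Upper semicontinuity holds because, by (A), multiplying a feasible input by $1-\eta$ makes $g>\lambda$ everywhere.

For small $\zeta\ge0$ put $w^\zeta=w[u^0-\zeta(\bar u-u^0)]$. Under $w^0$, the input $(1-\eta)u^0$ gives $g_0<g\le g_0+K\eta$ for $t>0$. As $w^\zeta=w^0$ on $[0,t_1]$, it still gives $g_0\le g\le g_0+K\eta$ when $\zeta$ is small. Hence $(w^\zeta,\lambda)\in\mathcal O$ for small $\zeta$, and $\gamma^*(w^\zeta,\lambda)\to g_0$ as $\zeta\to0$, uniformly in $\lambda$.

For $\zeta>0$ no input gives $g\equiv g_0$, since the required rate is negative at $t_0$. By compactness, $\lim_{\lambda\uparrow g_0}\gamma^*(w^\zeta,\lambda)>g_0$.

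It follows that the open sets
$$\mathcal U_i=\big\{(w,\lambda)\in\mathcal O:\ \gamma^*>g_0,\ \ e(0)<\varepsilon^3,\ \ \|w-w^0\|_{C^{\rho-1}}+\varepsilon<1/i\big\}$$
are non-empty. If $\sigma=1$, take $\zeta$ small and then $\lambda$ close to $g_0$. If $\sigma=-1$, do the same and then decrease $\zeta$ until $0<\gamma^*-g_0<(g_0-\lambda)^3$.

We show that $\mathcal U_i$ has the stated properties for large $i$. Consider any sequence of pairs in $\mathcal U_i$, $i\to\infty$, with any optimal inputs and any multipliers. It suffices to prove the properties along a subsequence.

*Part 2. Concentration of $\varphi$.* As $g\to g_0$ uniformly, every weak* limit of the inputs equals $u^0$ on $[0,T)$. So all states other than $z_1$ converge uniformly, while $z_1$ is bounded and converges locally uniformly on $[0,T)$. In particular $g\to g_0$ in $C^{\rho-2}[0,T]$.

Take $\delta g=g-g_0$ in Lemma 3. It has zero initial data because $w\in\mathcal W$. All components of $\delta\xi$ other than $\delta z_1$ are uniformly $o(1)$. Comparing the first equation of (2) with its linearisation gives $\delta z_1=z_1-z_1^0+o(1)$.

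Since $\alpha$ is affine in $z_1$, we obtain $\alpha-\delta\alpha=\alpha^0+o(1)=\beta u^0+o(1)$. The second equation of (2) and its linearisation then give
$$\delta u=(1+o(1))\,u-(u^0+o(1))\,dt,$$
with errors uniform on $[0,T]$. By (4) and Lemma 4,
$$\int\varphi\,(u^0+o(1))\,dt+c\,\big(Z-z_1^0(T)+o(1)\big)=-\int(g-g_0)\,d\nu<0.$$
The inequality is strict because $\lambda<g_0<\gamma^*$. Thus $\varphi\not\equiv0$, which proves property 2.

Normalise the multipliers so that $\int\varphi\,dt=1$. As $z_1^0(T)\le\bar u/d_1<Z$, we get $c\to0$ and $\int\varphi u^0\,dt\to0$. So $\varphi\,dt$ converges to the unit mass at $t_0$.

Now let $\delta g$ have zero initial data and vanish after $t_1$. Then $\delta z_1(T)$ is the integral of $\delta g$ against a bounded function. Equations (3) and (4) give
$$\int\delta g\,d\nu=\int\varphi\Big(-\frac{\delta g^{(\rho)}}\beta+\sum_{j<\rho}a_j\delta g^{(j)}dt\Big)+\int Q\,\delta g\,dt,\tag{10}$$
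where $Q(s)=\int_s^T\varphi(t)R(t,s)\,dt+O(c)$. The function $Q$ converges to $R^0(t_0,\cdot)$ uniformly on $[0,t_1]$.

*Part 3. Only one bound is reached on $[0,t_2]$.* Extend $g$ by $g_0$ to negative times. By (2), and (7) with $l=\varepsilon^{1/\rho}$, the derivatives of $g-g_0$ of order less than $\rho$ are $O(\varepsilon^{1/\rho})$ on $[0,t_1]$.

Fix $0<s<s'\le t_1$. Let $\chi\ge0$ be smooth, equal to $1$ on $[0,s]$ and zero after $s'$. In (10) take
$$\delta g=\chi(g-g_0)=\sigma\chi(e-e(0)).$$
The left side is non-negative. On $[0,t_1]$ we have $\alpha/\beta\to\bar u$ uniformly, and eventually $\sigma Q\le-r$. Using $\varphi u=0$ and $e(0)<\varepsilon^3$, we obtain
$$\int_0^s(\varphi+e)\,dt\le K\varepsilon^{1/\rho}\int_0^{s'}\varphi\,dt+K\varepsilon^3.$$
Applying this $3\rho$ times on nested intervals gives $\int_0^{t_2}(\varphi+e)\,dt\le K\varepsilon^3$.

As $e$ is uniformly Lipschitz, $e\le K\varepsilon^{3/2}<\varepsilon$ on $[0,t_2]$. On that interval, therefore, $\nu=-\sigma\mu$ with $\mu\ge0$ and $e\mu=0$. By (2) and (6), the system (8) holds there with $\omega=\sigma\omega_0$.

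*Part 4. Positivity of $\omega$.* Using fixed smooth test functions in (10), we see that $\mu$ converges vaguely on $(0,t_2)$ to $|R^0(t_0,s)|\,ds$.

Next, $P$ is bounded on compact subsets of $(0,t_2)$. Given $s$ in such a set and a unit vector $\delta\xi(s)$, let $\delta g$ be the polynomial of degree less than $\rho$ with the corresponding derivatives at $s$. Multiply it by a fixed cut-off which is supported in $(0,t_2)$ and equals $1$ near the set. Define $\delta u$ on $(s,T]$ by (3). Every term of (4) other than $P(s)\delta\xi(s)$ is bounded, so this term is bounded too.

The limit of $\mu$ has no atoms. The adjoint equation therefore shows that $P$, and hence $\omega$, converges locally uniformly on $(0,t_2)$ along a subsequence. As $\varphi\to0$ in $L^1(0,t_2)$, equation (8) identifies the limit of $\omega$ as $\beta(g_0)|R^0(t_0,\cdot)|\ge2r\beta(g_0)$.

By Lemma 8, on any given compact subinterval of $(0,t_2)$ we eventually have
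$$e=\varphi=0,\qquad \beta u=\alpha\,dt,\qquad\beta\mu=\omega\,dt,\qquad\alpha,\omega>0.\tag{11}$$
This proves property 1. Properties 1 and 2 exclude every pulse input.

*Part 5. The case $\rho=4$.* Let $t^*$ be the least time such that $e=\varphi=0$ on $[t^*,t'']$. Then $t^*>0$, as $e(0)>0$, and $t^*\to0$ by (11). On $(t^*,t'')$ we have $\beta\mu=\omega\,dt$, so $P$ solves a linear differential equation with bounded coefficients. Hence $P(t^*+)$ is bounded and $\omega(t^*+)$ is bounded below by a positive constant.

Put $\tau=t^*-t$, and let primes denote derivatives in $\tau$. Set $(A,B,f_A,f_B)=(e,\varphi,\alpha,\omega)$ if $\sigma=1$, and $(\varphi,e,\omega,\alpha)$ if $\sigma=-1$. Then (8) reads
$$A''''=f_A-U,\qquad B''''=V-f_B,\qquad U,V\ge0,\qquad BU=AV=0.$$
As $A\ge0$, the measure $U$ has no atom at $0$. Let $\kappa$ be the mass of $V$ at $0$.

Suppose $\kappa>0$. For small $\tau>0$ we have $B>0$, so $U=0$. Also $f_A$ is continuous at $0$, so $A>0$. Let $\tau_1$ be the first positive zero of $AB$, or $t^*$ if there is none before it. On $(0,\tau_1)$ both measures vanish. There $f_A$ is within $o(1)$, and $f_B$ within $O(\kappa)+o(1)$, of its positive value at $t^*+$. In particular $A,A'>0$ on $(0,\tau_1]$.

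If $\tau_1<t^*$, then $B=B'=0$ at $\tau_1$. If $\tau_1=t^*$, then $e'=e''=0$ there by the initial conditions, so $e=B$ and $B'=B''=0$. On the other hand,
$$\frac{6B}{\tau^3}=\kappa-\int_0^\tau f_B(s)\Big(1-\frac s\tau\Big)^3ds,\qquad
\frac{2B'}{\tau^2}=\kappa-\int_0^\tau f_B(s)\Big(1-\frac s\tau\Big)^2ds.$$
In both cases $B'(\tau_1)=0$, so $\kappa\le Kt^*(1+\kappa)$. Thus $\kappa=o(1)$ and $f_B>0$. Both displayed functions then have strictly negative derivatives, which rules out both cases.

So $\kappa=0$, and $\alpha,\omega$ are continuous and positive near $t^*$. By (9) and the choice of $t^*$, we have $W<0$ just before $t^*$. There $e$ and $\varphi$ have no common zero, since $W$ would vanish at it. Near a zero of $\varphi$ we thus have $\mu=0$ and $\varphi''''\ne0$. The zeros of $\varphi$ are therefore isolated, and $u$ is purely atomic just before $t^*$.

If $u$ had finitely many atoms, it would vanish just before $t^*$. Then (8) would give $\sigma e>0$ there, so $\sigma=1$ and $\mu=0$. The second equation of (8) would give $\varphi<0$, a contradiction. ∎

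## 5. Multiple Pulses

Let $\gamma_N$ be the least peak among feasible sums of at most $N$ boluses. If $m=0$, Theorem 7 gives $\gamma_N=\gamma^*$ for large $N$. Theorem 10 gives the loss in the presence of a zero.

**Theorem 10 (Rate).** *Suppose the model has a zero, and let $(w,\lambda)$ belong to the set $\mathcal U$ constructed in Theorem 9. There is $K$ such that*
$$K^{-1}N^{-\rho}\le\gamma_N-\gamma^*\le KN^{-\rho}\qquad\text{for all }N\ge1.$$

**Proof.** The zero input is feasible and $\gamma_N$ is non-increasing, so it suffices to treat large $N$.

*Part 1. Upper bound.* Let $u$ be optimal. It has mass before every time at which $g=\lambda$. By (A) and compactness, the input $(1-\eta)u$ gives $\lambda+\eta/K\le g\le\gamma^*+K\eta$ for small $\eta>0$.

Cut $[0,T]$ at $O(N)$ points so that each remaining open interval has length and mass at most $1/N$. Keep the atoms at the cut points. On each interval, replace $(1-\eta)u$ by at most $\rho$ boluses with the same final values of $z_1,\dots,z_n$ and the same integral of $x$. These are $\rho$ linear conditions, so Carathéodory's theorem permits this. Matching $z_1$ keeps the new mass $O(1/N)$.

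The change in $x$ is $O(N^{-n})$. Its primitive vanishes at the cut points, and so is $O(N^{-\rho})$. The linearised kernel from $x$ to $g$ is Lipschitz. Integrating by parts, we see that $g$ changes by $O(N^{-\rho})+O(N^{-2n})=O(N^{-\rho})$. Taking $\eta$ to be a large multiple of $N^{-\rho}$ gives the bound.

*Part 2. Lower bound.* By construction of $\mathcal U$, (11) holds on a fixed neighbourhood of $J$ for every optimal input and all its multipliers. Let $u_\eta$ minimise
$$\gamma(v)-\eta\sigma\int_Jg(v)\,dt$$
over feasible $v$. The proof of Lemma 4 gives multipliers for $u_\eta$, with $\nu_+$ carried by its own peak. Now $\nu$ has the extra density $-\eta\sigma\nu_+([0,T])$ on $J$. Normalise $\nu_++\nu_-$ to have mass one.

Along a sequence $\eta\to0$, the inputs and multipliers converge to an optimal input and multipliers for it. The limit measures have no atoms near $J$, so the states and adjoints converge uniformly there.

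Write $e_v=g(v)-\lambda$ if $\sigma=1$, and $e_v=\gamma(v)-g(v)$ if $\sigma=-1$. Absorb the extra density into $\omega$. Lemma 8 then shows that $e_{u_\eta}=0$ on $J$ for some $\eta>0$. Comparing any feasible $v$ with this $u_\eta$, and using $\gamma(u_\eta)\ge\gamma^*$, we obtain
$$(1+\eta|J|)\,(\gamma(v)-\gamma^*)\ge\eta\int_Je_v\,dt.\tag{12}$$

Now let $v$ attain $\gamma_N$. By Part 1, its weak* limits as $N\to\infty$ are optimal. So $\alpha\ge1/K$ on $J$ along its response when $N$ is large.

The boluses divide $J$ into at most $N+1$ gaps. On a gap of length $l$ we have $\sigma e_v^{(\rho)}=\alpha$. Testing against a bump function shows that the integral of $e_v$ over the gap is at least $l^{\rho+1}/K$. By convexity, the sum over the gaps is at least $N^{-\rho}/K$. The result follows from (12). ∎

We next state the criterion of Townsend, Seron and Goodwin (2017), for instantaneous pulses, as a property of a model.

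**Definition 11 (Interlacing Criterion).** The *interlacing criterion holds for $N$* if the following is true for every disturbance and every $\lambda$. Let $u$ be a feasible $N$-pulse input whose basal rate alone keeps $g>\lambda$. Suppose its response equals $\lambda$ and $\gamma(u)$ alternately at $2N+1$ times. Then no feasible $N$-pulse input with the same basal rate has a lower peak.

**Theorem 12 (Interlacing).** *If $m=0$, the interlacing criterion holds for every $N$. If the model has a zero, it fails for every $N\ge\rho/2+1$.*

**Proof.** *Part 1. No side states.* Suppose a competitor $v$ has a lower peak. After shrinking its boluses slightly, we have $\lambda<g(v)<\gamma(u)$ everywhere. Then $g(v)-g(u)$ alternates strictly at $2N+1$ times. By Lemma 5, $v-u$ has at least $2N+1$ atoms, whereas it has at most $2N$.

*Part 2. An extra sign change.* Suppose the model has a zero. Let $H$ be the impulse response at the steady state, extended by zero to negative times and scaled so that $H(t)\sim t^{\rho-1}/(\rho-1)!$ as $t\downarrow0$.

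There are more than $\rho$ poles, so $H,\dots,H^{(\rho)}$ are linearly independent on $(0,T/2)$. Choose $s_1<\dots<s_{\rho+1}$ in this interval at which their matrix of values is invertible. There is then a polynomial $p$, of degree at most $\rho$, for which the numbers $p(D)H(s_i)$ alternate strictly. After perturbing and scaling, we may take $p$ monic of degree $\rho$.

Let $\nabla$ be the backward difference quotient with step $l$, and put $H_l=p(\nabla)H$. As $l\to0$,
$$H_l(s)\to p(D)H(s)\ \text{ locally uniformly for }s>0,\qquad l\,H_l(l\tau)\to S(\tau).$$
Here $S$ is the cardinal B-spline, which is positive on $(0,\rho)$ and zero elsewhere.

Take $(c_1,c_2)=(2,-1)$ if $p(D)H(s_1)>0$, and $(1,-2)$ otherwise. For small $l$, the function $c_1H_l(t)+c_2H_l(t-l)$ alternates strictly at the $\rho+3$ times
$$l/2,\quad(\rho+\tfrac12)l,\quad s_1,\ \dots,\ s_{\rho+1}.$$
It is a combination of only $\rho+2$ translates of $H$. Their coefficients alternate, since after multiplication by $l^\rho$ they tend to those of the polynomial $(c_1+c_2X)(1-X)^\rho$.

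Shift this construction by $T/2$. Adding a sufficiently small earlier impulse, of sign opposite to the first, adds one atom and one alternation. As $2N\ge\rho+2$, we can reach $2N$ atoms of alternating sign whose linear glucose response $y$ alternates strictly at $2N+1$ times. Write this signed measure as $v-u$, where $u$ and $v$ are sums of $N$ boluses.

*Part 3. The disturbance.* Choose a smooth $f$ with $|f|\le1$ which vanishes near $0$, has $|f|=1$ exactly at these $2N+1$ times, and has the sign of $-y$ at them. For large $\Lambda$ we have $|\Lambda f+y|<\Lambda$ on $[0,T]$.

Given $\eta>0$, define $w$ from (1) so that the input $\bar u\,dt+\eta u$ gives $g=g_0+\eta\Lambda f$. Put $\lambda=g_0-\eta\Lambda$. Then $w=\bar w+O(\eta)$, and the response has $2N+1$ interlaced extrema. At each minimum $y>0$, so by (A) a bolus of $u$ precedes it. By (A) again, the basal rate alone keeps $g>\lambda$.

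The response to $\bar u\,dt+\eta v$ is $g_0+\eta(\Lambda f+y)+O(\eta^2)$. For small $\eta$ it stays above $\lambda$ and has a lower peak. ∎

The sign conditions in Part 2 are strict, so the construction also works with rectangular pulses of a short common duration.

Theorems 7, 9 and 12 together give the characterisation.

**Theorem 13 (Characterisation).** *Suppose a model (1) satisfies the assumptions of Section 3, and its linearisation at the steady state is controllable and observable. The following are equivalent.*

1. *The model has no side states.*
2. *For every disturbance and every $\lambda$ admitting a feasible input, some pulse input is optimal.*
3. *The interlacing criterion holds for every $N$.*
4. *The interlacing criterion holds for at least one $N\ge\rho/2+1$.*

**Proof.** Statement 1 implies the others by Theorems 7 and 12. If it fails, the transfer function has $\rho+m>\rho$ poles, so the model has a zero. The others then fail by Theorems 9 and 12. ∎

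## 6. Example

Add a tissue glucose compartment to the Bergman model:
$$\dot g=w-(x+G)g-k_1g+k_2\theta,\qquad\dot\theta=k_1g-k_2\theta,\qquad k_1,k_2>0.$$
The glucose subsystem is cooperative, so (A) holds for every $T$. Lemma 3 gives
$$\bar R(t)=\frac{k_1k_2}{g_0}\,L(-k_2)\,e^{-k_2t}.$$
If $k_2$ is not one of the $d_i$, this never vanishes, however small $k_1$ is. The interval $J$ in Theorem 9 may then be any compact subinterval of $(0,T)$. The infusion can thus occupy an arbitrarily large fraction of the horizon.

Townsend, Seron and Goodwin (2017) use the rates $0.0204$, $0.0213$ and $0.0106$. For any $k_2>0.0213$ we have $L(-k_2)<0$. On the set $\mathcal U$, every optimal input therefore delivers infinitely many boluses and then holds glucose at $\lambda$ throughout $J$. The loss from using $N$ boluses has order $N^{-4}$. For the same model, the interlacing criterion fails from $N=3$ onwards.

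Parallel insulin actions also fit (1). If $\dot x_2=-d'x_2+z_{n-1}$, then $x_2-x$ is a side state, since its derivative depends only on itself and $x$. This covers a fatty acid pathway driven by a second remote insulin compartment, as in Roy and Parker (2006).

The same substitution puts the model of Hovorka et al. (2004) in the form (1), with $\rho=5$, wherever its fluxes are smooth. Its insulin kinetics and its three insulin actions supply six poles. Unless one of these cancels, that model has a zero, and Theorems 9, 10 and 12 apply on every horizon satisfying (A).

Exercise which enters only through given continuous functions of time adds no side state. The proofs for $m=0$ do not use time invariance, and so apply to it.

## 7. Conclusions

Within the class (1), and for controllable and observable linearisations, pulses are always optimal exactly when the model is a single chain. The validity of the interlacing criterion for all $N$ is equivalent to the same condition. Outside chains, neither finitely many boluses nor an interlaced response can be relied upon to give the least peak.

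The disturbances we construct are small fluctuations of either sign about $\bar w$, and the band $[\lambda,\gamma^*]$ is narrow. We have not estimated the loss for meals of clinical size, and the rate $N^{-\rho}$ suggests that it may often be small. Theorem 12 also leaves open which models with zeros retain the interlacing criterion for $N<\rho/2+1$, including the case of a single pulse.
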